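# THE BARRIER PARAMETER IN INTERIOR PROXIMAL BUNDLE METHODS: A SHARP THRESHOLD AND HOW TO REMOVE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harada's doubly inexact interior proximal bundle method can take its trial points from a logarithmic barrier version of the master problem. All cuts are then kept, and the known convergence condition on the barrier parameters is \(\sum_k k\mu_k<\infty\). We ask how small \(\mu_k\) has to be for Lipschitz convex objectives that attain their minimum. The answer depends on the descent test.

With the original test, a prescribed sequence \(\{\mu_k\}\) guarantees convergence in value, for all runs whose trial points stay in a compact subset of the open domain, if and only if \(\liminf_k k\mu_k=0\). Necessity is proved with the entropy distance and varying proximal parameters. A constant \(\mu\) can also fail with the Euclidean distance and an eventually constant proximal parameter.

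If the predicted decrease is instead measured by the aggregate cut, the centers converge to a minimizer for every nonincreasing sequence \(\{\mu_k\}\), including constant ones. In the Euclidean case, with an exact oracle, bundle restarts and a tuned proximal parameter, any fixed duality gap in the master problem then gives complexity \(O(\epsilon^{-2}\log\epsilon^{-1})\), with a constant independent of that gap.

**Key words.** bundle method, logarithmic barrier, inexact master problem, descent test, proximal distance

**AMS subject classifications.** 90C25, 90C30, 90C51

## 1. Introduction

We consider the problem
\[
\text{minimize } f(x),\quad x\in\overline X,
\]
where \(X\subset\mathbb R^n\) is a nonempty open convex set. Throughout, \(f:\mathbb R^n\to\mathbb R\) is convex and \(L\)-Lipschitz, and it attains its minimum \(f^*\) over \(\overline X\).

A proximal bundle method finds a trial point by minimizing a cutting plane model plus a stabilizing term. A descent test then decides whether this point becomes the new center. Harada [7] allows an error \(\gamma_k\) in the minimization and proves convergence when \(\sum_k\gamma_k<\infty\). In [7, Section 6] he controls this error by a logarithmic barrier with parameter \(\mu_k\), so that \(\gamma_k\) is \(\mu_k\) times the number of cuts. The barrier gives every cut a positive multiplier, so his aggregation rule keeps all cuts and the condition becomes \(\sum_k k\mu_k<\infty\).

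We ask what is really required of \(\mu_k\), and obtain three results.

Firstly, for the descent test of [7] and runs whose trial points stay in a compact subset of \(X\), the exact condition for convergence in value is \(\liminf k\mu_k=0\) (Theorem 3.4). For \(\mu_k=\mu(k+1)^{-p}\) this means \(p>1\), where [7] needs \(p>2\).

Secondly, the threshold disappears if the test uses the aggregate cut in place of the model. The two tests coincide when the master problem is solved exactly, and both expressions are classical [8, Chapter XV]. With the aggregate test, any nonincreasing \(\{\mu_k\}\) gives convergence to a minimizer, even if \(\gamma_k\to\infty\) (Theorem 4.3). This holds for any initial bundle, and in that generality monotonicity cannot be dropped (Proposition 4.5).

Thirdly, in the Euclidean setting of Theorem 4.4, an arbitrarily large fixed \(\gamma\) costs only a logarithmic factor over the bound of Díaz and Grimmer [5] for exact master solutions.

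Earlier work falls into three groups. The first concerns inexact master problems. Besides [7], these are treated by Kiwiel [9] for Bregman distances. Primal-dual column generation [6] uses well-centered suboptimal solutions, with a tolerance proportional to the current optimality gap. In all such analyses known to us, the error is driven to zero. Proximal ACCPM [2] also uses a barrier, with an upper bound on the objective in place of a prescribed parameter.

The second group concerns complexity. The analyses in [5, 10, 11] assume exact subproblem solutions, and [5, Section 2.2] leaves the inexact case open. We use the counting argument of [5], which is based on the proximal gap.

The third group concerns averaged cuts, as in dual averaging [12] and conditional gradient methods [3]. The work closest to our positive results is that of Liang and Monteiro [10], who only require each model to dominate a fixed convex combination of a previous model and the new cut. Our Lemma 4.2 uses the same mixing step. The additional observation is that the weight \(1/(N+1)\), for a bundle of \(N\) cuts, leaves the normalized dual barrier exactly unchanged. We know of no earlier result showing that the two forms of the descent test behave differently.

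Section 2 states the algorithm and its basic estimates. Section 3 treats the original test, and Section 4 treats the aggregate test. Section 5 lists the remaining questions. Norms are Euclidean unless stated otherwise, \(\nabla_1d\) is the gradient of \(d\) in its first argument, and other notation follows [13].

## 2. The algorithm

We use a proximal distance \(d\) and an induced distance \(H:\overline X\times X\to[0,\infty)\) with the following properties.

**(D1)** For \(x\in X\), the function \(d(\cdot,x)\) is nonnegative, lower semicontinuous, strictly convex and supercoercive. It satisfies \(d(x,x)=0\), \(\operatorname{dom}d(\cdot,x)\subset\overline X\) and \(\operatorname{dom}\partial_1d(\cdot,x)=X\). The gradient \(\nabla_1d\) exists and is continuous on \(X\times X\).

**(D2)** \(\langle z-y,\nabla_1d(y,x)\rangle\le H(z,x)-H(z,y)\) for \(x,y\in X\) and \(z\in\overline X\).

**(D3)** For \(z\in\overline X\), the function \(H(z,\cdot)\) is level-bounded. A bounded sequence \(\{x^k\}\subset X\) converges to \(z\) if and only if \(H(z,x^k)\to0\).

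These are the conditions of Auslender and Teboulle [1] used in [7], with supercoercivity and joint continuity added. The extra conditions (AD1)–(AD3) of [7] are not needed. Examples are \(d=H=\frac12\|y-x\|^2\) on \(\mathbb R^n\), and the entropy distance \(d=H=\sum_j(y_j\log(y_j/x_j)-y_j+x_j)\) on \(\mathbb R^n_{++}\).

At a point \(y^i\), the oracle returns an affine function \(\ell_i\le f\) with gradient \(g^i\). Necessarily \(\|g^i\|\le L\). As in [7], we assume

**(A1)** the errors \(\eta_i:=f(y^i)-\ell_i(y^i)\) are summable.

The oracle is *exact* if all \(\eta_i\) vanish. For a bundle \(I_k\), put
\[
N_k=|I_k|,\qquad \varphi^k=\max_{i\in I_k}\ell_i,\qquad \gamma_k=\mu_kN_k,\qquad \psi_k=\lambda_k^{-1}d(\cdot,x^k).
\]
The barrier master problem, called Modified SMMP in [7], is
\[
\min_{r,y}\ r+\psi_k(y)-\mu_k\sum_{i\in I_k}\log\bigl(r-\ell_i(y)\bigr),\qquad \mu_k>0. \tag{2.1}
\]
Its solution \((r_k,y^{k+1})\) defines multipliers and an aggregate cut,
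\[
\theta_i^k=\frac{\mu_k}{r_k-\ell_i(y^{k+1})},\qquad \bar\ell_k=\sum_{i\in I_k}\theta_i^k\ell_i .
\]
Let \(\tilde f_k\) be the value stored for the center \(x^k\). The *model test* of [7] and the *aggregate test* are
\[
\tilde f_k-\ell_{k+1}(y^{k+1})\ge m\,[\tilde f_k-\varphi^k(y^{k+1})], \tag{MT}
\]
\[
\tilde f_k-\ell_{k+1}(y^{k+1})\ge m\,[\tilde f_k-\bar\ell_k(y^{k+1})]. \tag{AT}
\]

**Algorithm 1.**

- **Step 0.** Fix \(m\in(0,1)\), \(0<\lambda_L\le\lambda_U\) and \(c_{\max}\in\mathbb N\). Choose \(x^0=y^0\in X\) and \(\lambda_0\in[\lambda_L,\lambda_U]\). Obtain \(\ell_0\), and set \(I_0=\{0\}\), \(\tilde f_0=f(x^0)\), \(k=0\).
- **Step 1.** Solve (2.1).
- **Step 2.** Obtain the cut \(\ell_{k+1}\) at \(y^{k+1}\).
- **Step 3.** If the test holds, set \(x^{k+1}=y^{k+1}\) and \(\tilde f_{k+1}=\ell_{k+1}(y^{k+1})\), and choose \(\lambda_{k+1}\in[\lambda_L,\lambda_U]\) (*decrease step*). Otherwise leave these three unchanged (*null step*).
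- **Step 4.** After \(c_{\max}\) consecutive null steps, set \(\tilde f_{k+1}=f(x^{k+1})\).
- **Step 5.** Set \(I_{k+1}=I_k\cup\{k+1\}\), increase \(k\), and return to Step 1.

We omit the stopping rule. By (A1) and Step 4, we always have
\[
0\le f(x^k)-\tilde f_k\to0. \tag{2.2}
\]

In the next lemma we drop the index \(k\). For an affine function \(\ell\), let \(D(\ell)=\min(\ell+\psi)\). By (D1), the conjugate \(\psi^*\) is finite and continuously differentiable [13, Corollary 13.3.1, Theorems 25.5 and 26.3]. Hence this minimum is attained at the single point \(\nabla\psi^*(-\nabla\ell)\in X\).

**Lemma 2.1.** *Problem (2.1) has a unique solution \((r,y)\), which depends continuously on \(\lambda\). It is characterized by*
\[
\theta_i>0,\qquad \sum_i\theta_i=1,\qquad \nabla\psi(y)+\sum_i\theta_ig^i=0 . \tag{2.3}
\]
*With \(\omega=\max_i\ell_i(y)-\min_i\ell_i(y)\), the following hold.*

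(i) *\(\theta\) maximizes \(D(\sum_i\theta_i\ell_i)+\mu\sum_i\log(N\theta_i)\) over the unit simplex.*

(ii) *\(0\le\varphi(y)-\bar\ell(y)\le r-\bar\ell(y)=\gamma\).*

(iii) *\(|r-\ell_i(y)-\gamma|\le\omega\) for all \(i\), and \(\sum_i|\theta_i-1/N|\le\omega/\gamma\).*

**Proof.** Conditions (2.3) are the optimality conditions of (2.1). The function in (i) is strictly concave and tends to \(-\infty\) at the relative boundary of the simplex. It therefore has a unique maximizer, which is continuous in \(\lambda\). Its optimality condition says that \(\ell_i(y)+\mu/\theta_i\) is independent of \(i\), where \(y=\nabla\psi^*(-\sum_i\theta_ig^i)\). Calling the common value \(r\) gives exactly (2.3). This proves the first assertions and (i).

Let \(s_i=r-\ell_i(y)>0\). Summing \(\theta_is_i=\mu\) gives (ii). The harmonic mean of the \(s_i\) is \(\gamma\), so \(|s_i-\gamma|\le\omega\). Finally, \(\theta_i-1/N=\theta_i(\gamma-s_i)/\gamma\), which proves (iii). ∎

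Define
\[
v_k=f(x^k)-\bar\ell_k(y^{k+1}),\qquad \Delta_k=f(x^k)-\min(f+\psi_k)\ge0 .
\]

**Lemma 2.2.** *For either test and every \(z\in\overline X\),*
\[
v_k\ge\Delta_k,\qquad \lambda_kv_k\ge\langle\nabla_1d(y^{k+1},x^k),y^{k+1}-x^k\rangle\ge0, \tag{2.4}
\]
\[
\lambda_k[f(x^k)-f(z)-v_k]\le\langle\nabla_1d(y^{k+1},x^k),z-y^{k+1}\rangle\le H(z,x^k)-H(z,y^{k+1}). \tag{2.5}
\]
*If there are finitely many decrease steps and \(\liminf v_k=0\), the last center is optimal.*

**Proof.** The first inequality follows from \(\bar\ell_k(y^{k+1})\le D(\bar\ell_k)\le\min(f+\psi_k)\). By (2.3),
\[
f(z)\ge\bar\ell_k(z)=\bar\ell_k(y^{k+1})-\lambda_k^{-1}\langle\nabla_1d(y^{k+1},x^k),z-y^{k+1}\rangle .
\]
Together with (D2), this gives (2.5). Taking \(z=x^k\), and using convexity and \(\nabla_1d(x^k,x^k)=0\), gives the rest of (2.4).

In the last assertion, \(x^k=x\), \(\psi_k=\psi\) and \(\Delta_k\) are eventually constant, so \(\Delta_k=0\). Thus \(x\) minimizes \(f+\psi\). Since \(\nabla\psi(x)=0\), we get \(0\in\partial f(x)\). ∎

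## 3. The model test

In this section Algorithm 1 uses (MT), and \(\gamma_k=(k+1)\mu_k\). Put
\[
a_k=\tilde f_k-f(y^{k+1}),\qquad e_k=f(y^{k+1})-\varphi^k(y^{k+1})\ge0 .
\]
Then (MT) reads
\[
(1-m)a_k+\eta_{k+1}\ge me_k. \tag{3.1}
\]
With an exact oracle, a trial point \(y\) is therefore rejected if \(f(y)>f(x^k)\), and accepted if \(\varphi^k(y)=f(y)\le f(x^k)\).

### 3.1. Sufficiency

**Proposition 3.1.** *We have \(f(x^k)\to f^*\) in each of the following cases.*

(i) *The trial points are bounded and \(\gamma_k\to0\).*

(ii) *The trial points lie in a compact subset of \(X\) and \(\liminf\gamma_k=0\).*

**Proof.** All cuts are kept, so \(e_k\le\eta_i+2L\|y^{k+1}-y^i\|\) for \(i\le k\). Apply this to consecutive terms of any convergent subsequence of trial points. Since the trial points are bounded, it follows that \(e_k\to0\).

By (3.1), \(f(x^{k+1})\le f(x^k)+\eta_{k+1}/(1-m)\) for every \(k\). Hence \(f(x^k)\) has a limit \(f_\infty\). At decrease steps \(a_k\le f(x^k)-f(x^{k+1})\), and at null steps \(a_k<me_k/(1-m)\). Thus \(\limsup a_k\le0\). By (2.2) and Lemma 2.1(ii),
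\[
0\le v_k\le f(x^k)-\tilde f_k+a_k+e_k+\gamma_k\le\gamma_k+o(1).
\]
Let \(z\) be a minimizer.

In case (i), \(v_k\to0\). If there are finitely many decrease steps, Lemma 2.2 applies. Otherwise, summing (2.5) over the decrease steps shows that \(f_\infty\le f(z)\).

In case (ii), take a subsequence along which \(v_k\to0\) and \((x^k,y^{k+1})\to(x,y)\in X\times X\). By (2.4) and strict convexity, \(y=x\). Then \(\nabla_1d(y^{k+1},x^k)\to0\) along this subsequence, and (2.5) gives \(f_\infty\le f(z)\). ∎

### 3.2. Necessity

By Lemma 2.1(iii), the multipliers are nearly uniform when the values of the cuts are small compared with \(\gamma_k\). The search direction is then nearly the mean of all past subgradients. We construct a cycle for this averaged dynamics, and keep the algorithm near it by small changes of \(\lambda_k\).

Index the coordinates of \(\mathbb R^4\) by \(0,1,2,3\) modulo 4. Let \((Pu)_j=u_{j+1}\) and \(Z=\{u:\sum_ju_j=0\}\), and put
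\[
U^\circ=(0,-1,-6,-2),\qquad V^\circ=(1,5,-4,-2),\qquad C=(-14,-15,41,-12).
\]
Both \(V^\circ\) and \(C\) belong to \(Z\). For \(\xi=(U,V)\in(U^\circ+Z)\times Z\) near \(\xi^\circ=(U^\circ,V^\circ)\), and \(t\) near \(1/5\), define
\[
W=W(V,t)=(1-t)V+tC,\qquad \Psi(\xi,t)=\Bigl(P\bigl(U-\tfrac{U_1}{W_1}W\bigr),\,PW\Bigr).
\]
We have \(W^\circ:=W(V^\circ,1/5)=(-2,1,5,-4)\) and \(\Psi(\xi^\circ,1/5)=\xi^\circ\). The next lemma stabilizes this fixed point by linear feedback, a standard device in control theory [14].

**Lemma 3.2.** *There are an affine function \(\hat t\) with \(\hat t(\xi^\circ)=1/5\), a norm \(\|\cdot\|_*\) on \(Z\times Z\), and \(\kappa<1\) such that*
\[
\|\Psi(\xi,\hat t(\xi))-\xi^\circ\|_*\le\kappa\|\xi-\xi^\circ\|_*\quad\text{for all }\xi\text{ near }\xi^\circ .
\]

**Proof.** The derivative of \(\Psi\) at \((\xi^\circ,1/5)\) is
\[
(u,v,\tau)\mapsto(B(u+w),Pw),\qquad w=\tfrac45v+5\tau b,\qquad b=(-3,-4,9,-2),
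\]
where
\[
Bu=P(u-u_1W^\circ)=(0,\ u_2-5u_1,\ u_3+4u_1,\ u_0+2u_1).
\]
The map \(B\) sends \(Z\) into \(Z\cap\{u_0=0\}\). On that plane it acts by \((u_1,u_2)\mapsto(-5u_1+u_2,\,3u_1-u_2)\). So its eigenvalues on \(Z\) are \(0\) and \(-3\pm\sqrt7\). For \(\tau=0\), the derivative is block triangular with diagonal blocks \(B\) and \(\frac45P\). Apart from the simple eigenvalue \(\zeta=-3-\sqrt7\), all its eigenvalues have modulus at most \(4/5\).

The functional \(\pi(u)=(14+5\sqrt7)u_1-(2+\sqrt7)u_2+u_3\) satisfies \(\pi(Bu)=\zeta\pi(u)\) on \(Z\). Set
\[
\chi(w)=\sum_{i\ge0}\Bigl(\frac4{5\zeta}\Bigr)^i\pi(P^iw),\qquad \Omega(u,v)=\pi(u)+\tfrac45\chi(v).
\]
Then
\[
\Omega(B(u+w),Pw)=\zeta[\pi(u)+\chi(w)]=\zeta[\Omega(u,v)+5\tau\chi(b)].
\]
We have \(\pi(b)=-76-29\sqrt7<-150\), \(|\pi(P^ib)|<300\) and \(|4/(5\zeta)|<1/7\). Hence \(\chi(b)<-100\).

Take \(\hat t(\xi)=1/5-\Omega(\xi-\xi^\circ)/(5\chi(b))\). The derivative of \(\xi\mapsto\Psi(\xi,\hat t(\xi))\) maps into \(\ker\Omega\), and on \(\ker\Omega\) it agrees with the map for \(\tau=0\). Its spectral radius is therefore at most \(4/5\), and the conclusion holds in a suitable norm. ∎

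**Proposition 3.3.** *Let \(m\in(0,1)\) and \(0<\lambda_L<\lambda_U\), and let \(d\) be the entropy distance on \(X=\mathbb R^5_{++}\). There is a maximum \(f\) of five linear functions with the following property. For every prescribed sequence \(\{\mu_k\}\) with \(\liminf k\mu_k>0\), one can choose \(x^0\) and admissible \(\lambda_k\) so that, with an exact oracle, the trial points stay in a compact subset of \(X\) and \(\lim f(x^k)>f^*\).*

**Proof.** We choose, in this order:

1. a small closed \(\|\cdot\|_*\)-ball \(\mathcal B\) around \(\xi^\circ\);
2. a small \(\varepsilon>0\);
3. a large \(\Lambda\ge1/\varepsilon\) and an integer \(K\ge1/\varepsilon\);
4. a small \(\beta>0\).

Only \(\beta\) depends on \(\{\mu_k\}\), through \(\inf_k\gamma_k>0\). The constants in \(O(\varepsilon)\) below do not depend on \(\varepsilon,\Lambda,K,\beta\).

*The function.* Let \(\lambda^\circ=(\lambda_L+\lambda_U)/2\). For \(x=(p,q)\in\mathbb R^4\times\mathbb R\), define
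\[
f(x)=\frac{\Lambda}{\lambda^\circ}\max\Bigl\{-\langle C,P^jp\rangle\ (j=0,1,2,3),\ \ -\langle V^\circ,p\rangle+5q\Bigr\}.
\]
Call these pieces \(0,1,2,3\) and \(*\). The first four sum to zero, so \(f^*=f(0)=0\).

Introduce coordinates \(U(x),Q(x)\) by \(p_j=\beta e^{\Lambda U_j}\) and \(q=\beta e^{\Lambda Q}\), and put \(c_0=\Lambda\beta/\lambda^\circ\). The coefficient of \(p_{j+1}\) is 15 in piece \(j\) and at most 14 in every other piece. For large \(\Lambda\) we obtain the following.

**(F)** If \(U_{j+1}\) exceeds the other four coordinates by at least \(1/2\), then only piece \(j\) is active, and \(14<f/(c_0e^{\Lambda U_{j+1}})<16\). If \(Q\) does so, then only piece \(*\) is active, and \(4<f/(c_0e^{\Lambda Q})<6\).

Assign to a cut the vector \(c^i=P^{-j}C\) if it is piece \(j\), and \(c^i=V^\circ\) if it is piece \(*\). For a center \(x\) and \(\lambda=\rho\lambda^\circ\), condition (2.3) becomes
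\[
U(y)=U(x)+\rho\sum_i\theta_ic^i,\qquad Q(y)=Q(x)-5\rho\,\theta_*, \tag{3.2}
\]
where \(\theta_*\) is the total multiplier of the copies of piece \(*\).

*The first \(K\) steps.* Start from \(U=U^\circ-KV^\circ\) and \(Q=5K-2\), and use \(\rho=1\). At the point with \(U=U^\circ-iV^\circ\) and \(Q=5i-2\), where \(i\ge1\), the coordinate \(Q\) exceeds the others by at least 3. So the oracle returns piece \(*\) there, and (3.2) leads to the point with index \(i-1\).

The first \(K-1\) steps are accepted because the model is exact at the trial point and \(f\) decreases. The next step is accepted for large \(\Lambda\), since \(f(x^{K-1})>4c_0e^{3\Lambda}\), while \(f\) and piece \(*\) are at most \(17c_0\) in absolute value at the trial point. Thus
\[
U(x^K)=U^\circ,\qquad Q(x^K)=-2,\qquad 14c_0<f(x^K)<16c_0 .
\]

*The induction.* The rest of the run consists of rounds \(j=0,1,\dots\), each ending with a decrease step. Suppose round \(j\) starts at iteration \(k\), with center \(x\) and \(N=k+1\) cuts. We maintain
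\[
f(x)=f(x^K),\qquad Q(x)\le-2,\qquad \xi=(U,V):=\Bigl(P^jU(x),\ P^j\tfrac1N\textstyle\sum_ic^i\Bigr)\in\mathcal B. \tag{3.3}
\]
This holds for \(j=0\), because \(\xi=\xi^\circ+O(1/K)\).

Write \(\hat t=\hat t(\xi)\) and \(\hat\rho=-U_1/W_1(V,\hat t)\), and consider \(|\rho-\hat\rho|\le50\varepsilon\). For small \(\mathcal B\) and \(\varepsilon\),
\[
\rho\lambda^\circ\in[\lambda_L,\lambda_U],\qquad \tfrac12\le W_1(V,\hat t)\le2,\qquad 19\le\rho(V_1-C_1)\le21 .
\]
Let \(y(i,\rho)\) solve (2.1) with center \(x\), parameters \(\rho\lambda^\circ\) and \(\mu_{k+i}\), and the present bundle enlarged by \(i\) copies of piece \(j\) (modulo 4). It is continuous in \(\rho\). Put \(t_i=i/(N+i)\), and let \(J\) be the largest \(i\) with \(t_i\le\hat t\). Then \(\hat t-t_J\le1/N\le\varepsilon\).

By (3.2), \(U(y(i,\rho))\) is uniformly bounded and \(Q(y(i,\rho))\le-2\). So the values of all cuts at these points tend to zero with \(\beta\), uniformly over the rounds. For small \(\beta\), Lemma 2.1(iii) shows that each multiplier is at most \(2/(N+i)\), and that
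\[
\|P^jU(y(i,\rho))-U-\rho W(V,t_i)\|_\infty\le\varepsilon. \tag{3.4}
\]
At the nominal state,
\[
U^\circ+W(V^\circ,t)=(1-15t,\ 4-20t,\ -10+45t,\ -4-10t).
\]
For \(0\le t\le1/5\), the coordinate with index 1 exceeds the other three, and also \(-2\), by at least 1. By (F), piece \(j\) is therefore the only active piece at \(y(i,\rho)\) for all \(i\le J\).

Define
\[
F(t,\rho)=U_1+\rho W_1(V,t)=(\rho-\hat\rho)W_1(V,\hat t)+\rho(V_1-C_1)(\hat t-t).
\]
By (F), (3.4) and \(\Lambda\varepsilon\ge1\), the difference \(f(y(i,\rho))-f(x)\) has the strict sign of \(F(t_i,\rho)\) whenever \(|F(t_i,\rho)|\ge2\varepsilon\). For \(\rho=\hat\rho+50\varepsilon\), we have \(F(t_i,\rho)\ge25\varepsilon\) for all \(i\le J\). For \(\rho=\hat\rho-50\varepsilon\), we have \(F(t_J,\rho)\le-4\varepsilon\). The intermediate value theorem gives a \(\rho\) with
\[
\min_{i\le J}f(y(i,\rho))=f(x).
\]
Use this \(\rho\) throughout the round, and let \(i\) be the first index attaining the minimum. Then \(|F(t_i,\rho)|<2\varepsilon\), so \(0\le\hat t-t_i\le6\varepsilon\). In particular, \(i\ge1\).

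The algorithm now makes \(i\) null steps, each adding piece \(j\). At the next trial point \(y=y(i,\rho)\) we have \(\varphi^{k+i}(y)=f(y)=f(x)\), so it is accepted. The new state is
\[
\bigl(P^{j+1}U(y),\,PW(V,t_{i+1})\bigr)=\Psi(\xi,\hat t)+O(\varepsilon).
\]
It lies in \((U^\circ+Z)\times Z\) because every \(c^i\) lies in \(Z\). By Lemma 3.2 it belongs to \(\mathcal B\) when \(\varepsilon\) is small. This proves (3.3) for all rounds, and hence \(f(x^k)=f(x^K)>0\) for all \(k\ge K\).

*Compactness.* The number \(N\) grows by a factor of at least \(6/5\) in each round, and \(\theta_*\le2K/N\). By (3.2), \(Q\) is bounded below along the trial points. All five logarithmic coordinates are therefore bounded. ∎

Propositions 3.1(ii) and 3.3 give our first main result.

**Theorem 3.4.** *Fix \(m\in(0,1)\), \(0<\lambda_L<\lambda_U\) and a sequence \(\mu_k>0\). The following are equivalent.*

(i) \(\liminf_{k\to\infty}k\mu_k=0\).

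(ii) *For all problems, distances and oracles satisfying our standing assumptions, every run of Algorithm 1 with (MT) whose trial points lie in a compact subset of \(X\) satisfies \(f(x^k)\to f^*\).*

### 3.3. Euclidean distance

The preceding example uses a nonquadratic distance, infinitely many changes of \(\lambda_k\), and accepted steps that leave \(f\) unchanged. For a constant barrier parameter, none of these is needed.

The motivation is that averaged subgradients produce inertia. When every step is accepted, the iteration resembles the equation \(\ddot x+\dot x/t+\nabla f(x)=0\), from the family studied in [15]. Nonsmoothness of \(f\) can compensate for this weak friction. As in [4], we prescribe the behavior first and then fit a convex function to it.

**Proposition 3.5.** *Let \(m\in(0,1)\), \(\mu_k\equiv\mu>0\), \(X=\mathbb R^5\) and \(d(y,x)=\frac12\|y-x\|^2\). There are a Lipschitz convex \(f\) attaining its minimum, an exact oracle, a point \(x^0\) and an eventually constant positive sequence \(\{\lambda_k\}\) with the following properties. Every step passes (MT) and strictly decreases \(f\), the sequence \(\{x^k\}\) is bounded, and \(\lim f(x^k)>f^*\).*

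**Proof.** Replacing \(f\) by \(\sigma^2f(\cdot/\sigma)\) scales a run by \(\sigma\) and its barrier parameter by \(\sigma^2\). So it suffices to treat one value of \(\mu\). We choose \(\lambda\) large, then an integer \(K\ge\lambda^3\) large, and finally \(\mu\) large. The letters \(c,M\) denote positive absolute constants.

*The trajectory.* For \(k\ge1\), put
\[
h_k=\sqrt{\lambda/\max\{k+1,K\}},\qquad \lambda_k=(k+1)h_k^2,\qquad t_1=2\sqrt{\lambda K},\qquad t_{k+1}=t_k+h_k,
\]
and let \(\lambda_0=1\). Then \(\lambda_k=\lambda\) for \(k\ge K-1\), and
\[
h_k\le1/\lambda,\qquad 2\lambda\le h_kt_k\le3\lambda,\qquad 0\le h_k^{-1}-h_{k-1}^{-1}\le h_k/\lambda\quad(k\ge2). \tag{3.5}
\]
Write \(x=(u,z)\in\mathbb C^2\times\mathbb R\) and \(q(u)=\frac12|u_1|^2+|u_2|^2\). Define
\[
R(t)=1+t^{-1/2},\qquad u(t)=R(t)(e^{\mathrm it},e^{\mathrm i\sqrt2t}),\qquad z(t)=q(u(t))=\tfrac32R(t)^2 .
\]
Let \(x^k=(u^k,z^k)=(u(t_k),z(t_k))\) and \(S^k=(x^k-x^{k+1})/h_k^2\) for \(k\ge1\). Note that \(\|x^k\|\le7\).

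The first four derivatives of \(x(t)\) are bounded, and \(x''=-(\nabla q(u),0)+O(t^{-3/2})\). Taylor expansion at \(t_k\) gives
\[
S^k-S^{k-1}=-x''-(h_k^{-1}-h_{k-1}^{-1})x'-\tfrac16(h_k-h_{k-1})x'''+O(h_k^2).
\]
By (3.5),
\[
\|S^k-S^{k-1}-(\nabla q(u^k),0)\|\le Mh_k/\lambda\qquad(k\ge2). \tag{3.6}
\]

We also claim that
\[
\|u^j-u^k\|\ge ch_k\qquad(j\ne k). \tag{3.7}
\]
Let \(s=|t_j-t_k|\ge h_k\). There are three cases.

- If \(s\le\pi\), the first components differ by at least \(2s/\pi\).
- If \(\pi<s\le t_k^{3/4}\), let \(2\pi a\) and \(2\pi b\) be the multiples of \(2\pi\) nearest to \(s\) and \(\sqrt2s\). Since \(|\sqrt2a-b|\ge1/(\sqrt2a+b)\), we get \(\|u^j-u^k\|\ge c/s\ge ct_k^{-3/4}\).
- If \(s>t_k^{3/4}\), then \(|R(t_j)-R(t_k)|\ge ct_k^{-3/4}\).

For large \(K\), (3.5) gives \(t_k^{-3/4}\ge h_k\), and (3.7) follows.

*The cuts.* Let \(g^1=(0,1)\). Call the remaining gradients *admissible* if
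\[
\|g^0-(S^1-g^1)\|\le1,\qquad \|g^k-(S^k-S^{k-1})\|\le h_k/\lambda\quad(k\ge2). \tag{3.8}
\]
For admissible gradients, put \(x^0=x^1+g^0\) and
\[
\ell_0(x)=\langle g^0,x-x^1\rangle-20\|g^0\|,\qquad \ell_1(x)=z,\qquad \ell_k(x)=z^k+\langle g^k,x-x^k\rangle\quad(k\ge2).
\]
The function \(f=\max\{0,\sup_k\ell_k\}\) is convex and Lipschitz. For \(k\ge2\) and \(j\ge1\), (3.6) and (3.7) give
\[
z^j-\ell_k(x^j)\ge\tfrac12\|u^j-u^k\|^2-(Mh_k/\lambda)\|u^j-u^k\|\ge0
\]
when \(\lambda\) is large. Also \(\ell_k(0)\le-q(u^k)+Mh_k/\lambda<0\) for \(k\ge2\), and \(\ell_0\le0\) on the ball of radius 7. Hence \(f^*=f(0)=0\), and \(f(x^k)=\ell_k(x^k)=z^k\) for \(k\ge1\).

As \(K\to\infty\), we have \(\|g^0\|\to\infty\), while the other gradients stay bounded by \(M\). So for large \(K\),
\[
f(x^0)=\ell_0(x^0)=\|g^0\|^2-20\|g^0\|,\qquad f(x^0)-f(x^1)\ge m\|g^0\|^2 .
\]
The first trial point is thus \(x^1\), and it is accepted. For \(k\ge1\), the cut \(\ell_1\) gives \(\varphi^k(x^{k+1})=f(x^{k+1})<f(x^k)\). So \(x^{k+1}\) is accepted if it is the trial point. Since \(z^k\downarrow3/2\), it only remains to find admissible gradients for which \(y^{k+1}=x^{k+1}\).

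*The gradients.* Let \(k\ge1\), \(N=k+1\) and \(\gamma=\mu N\). Put \(\theta_i=\mu/(r-\ell_i(x^{k+1}))\) for \(i\le k\), where \(r\) is chosen to make these numbers positive with sum 1. Let \(T^k=\sum_{i\le k}(N\theta_i-1)g^i\), a continuous function of the gradients. By (2.3), we need
\[
\sum_{i\le k}g^i+T^k=S^k. \tag{3.9}
\]
From now on, the constants in \(O(\cdot)\) may depend on \(\lambda\) and \(K\), but not on \(\mu\), \(k\) or the admissible gradients. The numbers \(l_i=\ell_i(x^{k+1})\) are \(O(1)\). Let \(\hat l\) be their mean. As in Lemma 2.1(iii), \(r-l_i-\gamma=O(1)\). Expanding \(N\theta_i=\gamma/(r-l_i)\) and subtracting the mean gives
\[
N\theta_i-1=(l_i-\hat l)/\gamma+O(\gamma^{-2}).
\]
Therefore
\[
T^k=\mu^{-1}\Gamma_k+O(\mu^{-2}N^{-1}),\qquad \Gamma_k=\frac1N\sum_{i\le k}(l_i-\hat l)g^i .
\]
The vector \(\Gamma_k\) is an empirical covariance of bounded data. Adding one cut changes it by \(O(1/N)\), and moving the evaluation point from \(x^k\) to \(x^{k+1}\) changes it by \(O(h_k)\). Since \(1/N=O(h_k)\), for large \(\mu\) we have
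\[
\|T^1\|\le1,\qquad \|T^k-T^{k-1}\|\le h_k/\lambda\quad(k\ge2).
\]
Thus \(g^0\mapsto S^1-g^1-T^1\) maps the first ball in (3.8) into itself. With the earlier gradients fixed, \(g^k\mapsto S^k-S^{k-1}-(T^k-T^{k-1})\) maps the corresponding ball into itself. Successive applications of Brouwer's theorem give (3.9) for every \(k\ge1\). ∎

## 4. The aggregate test

In this section Algorithm 1 uses (AT), and we allow more freedom in the bundle. The initial bundle may be any nonempty finite family of affine minorants of \(f\). After a decrease step, the bundle may be replaced by any nonempty subfamily. At null steps all cuts are kept. The condition on the barrier parameter is

**(M)** \(\mu_{k+1}\le\mu_k\) whenever step \(k\) is a null step.

### 4.1. Decrease steps

The first case follows the usual argument for interior proximal methods [1].

**Proposition 4.1.** *If there are infinitely many decrease steps, then \(\{x^k\}\) converges to a minimizer, for any positive barrier parameters.*

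**Proof.** At a decrease step, (AT) and \(\tilde f_k\le f(x^k)\) give
\[
0\le mv_k\le f(x^k)-f(x^{k+1})+\eta_{k+1}.
\]
So \(v_k\) is summable over the decrease steps. For any minimizer \(z\), (2.5) gives at these steps
\[
\lambda_L[f(x^k)-f^*]\le H(z,x^k)-H(z,x^{k+1})+\lambda_Uv_k .
\]
Hence \(H(z,x^k)\) converges and \(f(x^k)\to f^*\). By (D3), \(\{x^k\}\) is bounded. Any cluster point \(\bar x\) is a minimizer, so \(H(\bar x,x^k)\) converges. Its limit is zero by (D3) applied to a subsequence. A second use of (D3) gives \(x^k\to\bar x\). ∎

### 4.2. Null steps

During consecutive null steps, the center \(x\), the function \(\psi\) and the functional \(D\) are fixed. Define
\[
E_k=-\mu_k\sum_{i\in I_k}\log(N_k\theta_i^k),\qquad w_k=D(\bar\ell_k)-E_k,\qquad G_k=(\ell_{k+1}-\bar\ell_k)(y^{k+1}).
\]
The arithmetic-geometric mean inequality gives \(E_k\ge0\). Hence \(w_k\le\min(f+\psi)\).

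**Lemma 4.2.** *Let step \(k\) be a null step, and put \(\tau=1/(N_k+1)\). Then*
\[
w_{k+1}\ge w_k+\tau\,[G_k-\varrho(\tau)]+\Bigl(1-\frac{\mu_{k+1}}{\mu_k}\Bigr)E_k, \tag{4.1}
\]
*where \(\varrho\) depends only on \(\psi\) and \(L\), and \(\varrho(\tau)\to0\) as \(\tau\to0\). If \(\psi=\|\cdot-x\|^2/(2\lambda)\), we can take \(\varrho(\tau)=2\lambda L^2\tau\).*

**Proof.** Consider the weights \(\theta'=((1-\tau)\theta^k,\tau)\) on the enlarged bundle. They satisfy
\[
(N_k+1)\theta_i'=N_k\theta_i^k\quad(i\in I_k),\qquad (N_k+1)\theta'_{k+1}=1 .
\]
So the sum of logarithms in Lemma 2.1(i) is unchanged. With \(\ell'=(1-\tau)\bar\ell_k+\tau\ell_{k+1}\), that lemma gives
\[
w_{k+1}\ge D(\ell')-(\mu_{k+1}/\mu_k)E_k .
\]
Let \(y'\) minimize \(\ell'+\psi\). Then
\[
D(\ell')=(\bar\ell_k+\psi)(y')+\tau(\ell_{k+1}-\bar\ell_k)(y')\ge D(\bar\ell_k)+\tau G_k-2L\tau\|y'-y^{k+1}\|.
\]
The gradients of \(\ell'\) and \(\bar\ell_k\) have norm at most \(L\) and differ by at most \(2L\tau\). Uniform continuity of \(\nabla\psi^*\) on the ball of radius \(L\) now gives (4.1).

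In the Euclidean case, we may add \(\|y'-y^{k+1}\|^2/(2\lambda)\) to the last right-hand side. Minimizing over \(\|y'-y^{k+1}\|\) gives the stated \(\varrho\). ∎

**Theorem 4.3.** *Assume (D1)–(D3), (A1) and (M). Then the centers of Algorithm 1 with (AT) converge to a minimizer of \(f\) over \(\overline X\). In particular, this holds for every constant barrier parameter.*

**Proof.** By Proposition 4.1, we may assume that all sufficiently late steps are null steps. By Step 4, eventually \(\tilde f_k=f(x^k)\). Failure of (AT) then means \(G_k>(1-m)v_k\). Lemma 4.2 and (M) give
\[
w_{k+1}\ge w_k+\frac{(1-m)v_k-o(1)}{N_k+1}.
\]
The sequence \(\{w_k\}\) is bounded above, and \(\sum_k1/(N_k+1)=\infty\). Hence \(\liminf v_k=0\). By Lemma 2.2, the last center is optimal. ∎

### 4.3. Complexity

**Theorem 4.4.** *Let \(X=\mathbb R^n\) and \(d(y,x)=\frac12\|y-x\|^2\), and let the oracle be exact. Start with the single cut at \(x^0\), and after each decrease step keep only the cut at the new center. Suppose that \(\operatorname{dist}(x,\arg\min f)\le R\) whenever \(f(x)\le f(x^0)\). Let \(0<\epsilon\le LR\) and \(\lambda_k\equiv\lambda=R^2/\epsilon\). Consider either rule:*

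(a) *\(\gamma_{k+1}\le\gamma_k\) at null steps, for example \(\mu_k=\gamma/N_k\) with any \(\gamma>0\). Put \(\Theta=1\).*

(b) *\(\mu_k\equiv\mu>0\). Put \(\Theta=1+16\lambda L^2/\mu\).*

*Then Algorithm 1 with (AT) reaches \(f(x^k)-f^*\le\epsilon\) within*
\[
O\Bigl(\frac{A_\epsilon\log A_\epsilon}{m}\Bigr)\ \text{iterations},\qquad A_\epsilon=\frac{4\Theta L^2R^2}{(1-m)\epsilon^2},
\]
*where the implied constant is absolute.*

**Proof.** Fix a center \(x\) with \(f(x)-f^*>\epsilon\), and index its iterations by the number of cuts \(N=1,2,\dots\). Let \(\Delta\) be the common value of \(\Delta_k\), and put
\[
c=2\lambda L^2,\qquad b_N=\min(f+\psi)-w_N\ge0 .
\]
We have \(b_1\le\lambda L^2/2\le c\). If \(y\) is the current trial point, exactness of the oracle gives
\[
G_N=(f+\psi)(y)-D(\bar\ell_N)\ge b_N-E_N .
\]

Under rule (a), \(1-\mu_{N+1}/\mu_N\ge1/(N+1)\). So at a null step, (4.1) yields
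\[
(N+1)b_{N+1}\le Nb_N+\frac c{N+1}.
\]

Under rule (b), the same inequality holds with \(E_N\) added on the right. All trial points for this center lie within \(\lambda L\) of \(x\), so the spread in Lemma 2.1 satisfies \(\omega\le2c\). With \(s_i=r-\ell_i(y)\) and \(\gamma=\mu N\), Lemma 2.1 gives
\[
E_N=\mu\sum_i\log\frac{s_i}{\gamma}\le\frac1N\sum_i(s_i-\gamma)=\sum_i\Bigl(\frac1N-\theta_i\Bigr)(s_i-\gamma)\le\frac{\omega^2}\gamma\le\frac{8c^2}{\mu(N+1)} .
\]
Under either rule, we conclude that \(Nb_N\le\Theta c(1+\log N)\).

Suppose the first \(2N-1\) steps at this center are null steps. Each has \(G_i>(1-m)v_i\ge(1-m)\Delta\). Summing (4.1) for \(i=N,\dots,2N-1\) gives
\[
\tfrac12(1-m)\Delta\le b_N+\frac cN\le\frac{\Theta c(2+\log N)}N. \tag{4.2}
\]
Evaluating \(f+\psi\) at the nearest minimizer shows that
\[
\Delta\ge f(x)-f^*-\epsilon/2\ge\tfrac12(f(x)-f^*).
\]
Put \(A(x)=\epsilon A_\epsilon/(f(x)-f^*)\). Since \(\epsilon<f(x)-f^*\le LR\), we have \(4\le A(x)\le A_\epsilon\). By (4.2), \(N\le2A(x)(2+\log N)\). So the algorithm spends \(O(A(x)\log A_\epsilon)\) iterations at \(x\).

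The decrease step that follows reduces \(f\) by at least \(m\Delta\). It therefore multiplies \(f(x)-f^*\) by at most \(1-m/2\). The sum of \(A(x)\) over all centers with \(f(x)-f^*>\epsilon\) is thus at most \(2A_\epsilon/m\). ∎

For exact master solutions and the same \(\lambda\), the bound in [5, Theorem 2.1] is \(O(L^2R^2/\epsilon^2)\). Theorem 4.4 matches it up to a logarithm for every fixed \(\gamma\), and for every constant \(\mu\ge\lambda L^2\).

### 4.4. Oscillating parameters

A constant barrier parameter always works with (AT), but one that tends to zero need not.

**Proposition 4.5.** *Theorem 4.3 is false without (M). There are a polyhedral \(f\) on \(\mathbb R^2\), a nonoptimal \(x^0\), an initial bundle and a periodic positive sequence \(\{\gamma_k\}\) such that Algorithm 1 with (AT), the Euclidean distance, \(\lambda_k=1\) and an exact oracle makes only null steps.*

**Proof.** Give four indices \(j=0,1,2,3\) the frequencies \(\nu=(1,1,2,1)/5\), and put
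\[
c=(2,-2,1,-2),\quad \alpha=(-6,\sqrt{35}-1,4,-\sqrt{35}-1),\quad \beta=(-6,-\sqrt{35}-1,4,\sqrt{35}-1).
\]
The vectors \(\mathbf 1,c,\alpha,\beta\) are orthogonal with respect to \(\nu\), and \(\sum_j\nu_j\alpha_j^2=\sum_j\nu_j\beta_j^2=28\). The vectors \(c,\alpha,\alpha+\beta,\beta\) have their unique largest entries at \(j=0,1,2,3\), respectively.

Take the pieces \(l_j(y)=\varepsilon c_j+\alpha_jy_1+M^2\beta_jy_2\) and the center \(x=\varepsilon(M,1)\). For a bundle with frequencies \(\nu\), problem (2.1) is
\[
\min_{r,y}\ r+\tfrac12\|y-x\|^2-\gamma\sum_j\nu_j\log(r-l_j(y)).
\]
At \(\varepsilon=0\), the solution is \((r,y)=(\gamma,0)\) and the Hessian is positive definite. The implicit function theorem gives
\[
y=\gamma(\gamma I+\Sigma)^{-1}x+O(\varepsilon^2),\qquad \Sigma=28\operatorname{diag}(1,M^4).
\]
With \(\gamma=28\vartheta\), we obtain
\[
\frac{l_j(y)}\varepsilon=c_j+\frac{M\vartheta}{\vartheta+1}\alpha_j+\frac{M^2\vartheta}{\vartheta+M^4}\beta_j+O(\varepsilon).
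\]
For \(\vartheta=M^{-2},M,M^3,M^5\), the leading terms as \(M\to\infty\) are \(c\), \(M\alpha\), \(M(\alpha+\beta)\) and \(M^2\beta\). Fix \(M\) large and then \(\varepsilon\) small. We get four values \(\gamma^{(j)}\) whose trial points \(y^{(j)}\) have \(l_j\) as the only active piece of \(h=\max_il_i\).

Let \(\bar x\) minimize \(h+\frac12\|\cdot-x\|^2\). Add \(\langle\bar x-x,\cdot\rangle\) to every piece, call the new maximum \(f\), and move the center to \(\bar x\). The points \(y^{(j)}\) are unchanged, and \(\bar x\) minimizes \(f\). So the left side of (AT) at \(y^{(j)}\) is nonpositive. Its right side is positive. Indeed, by (2.4) it can vanish only if \(y^{(j)}=\bar x\) and the aggregate cut equals \(f\) there. This is impossible, because the inactive pieces have positive multipliers.

By continuity, the test still fails, with the same active piece, for all centers near \(\bar x\) and all frequencies near \(\nu\). We have \(\|\bar x-x\|\le\operatorname{dist}(x,\arg\min h)=O(\varepsilon)\), so no piece of \(f\) is constant. Hence there is a nonoptimal \(x^0\) arbitrarily close to \(\bar x\).

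Start there with \(K,K,2K,K\) copies of the four pieces. Let \(\gamma_k\) cycle through \(\gamma^{(0)},\gamma^{(1)},\gamma^{(2)},\gamma^{(2)},\gamma^{(3)}\). For large \(K\), induction shows that the frequencies stay within \(O(1/K)\) of \(\nu\), and that every step is a null step. ∎

## 5. Conclusions and further research

For Lipschitz objectives, the need for a vanishing barrier parameter in the method of [7] comes from its descent test. With the model test, the exact threshold for runs staying in a compact subset of \(X\) is \(\liminf k\mu_k=0\). With the aggregate test, it is enough never to increase \(\mu_k\) at a null step. The change costs no extra computation, since \(\bar\ell_k(y^{k+1})=r_k-\gamma_k\).

Two questions remain open. The necessity in Theorem 3.4 uses the entropy distance and varying \(\lambda_k\). For the Euclidean distance, bounded trial points and \(\mu_k=\mu(k+1)^{-p}\), we have proved that the model test succeeds for \(p>1\) and can fail for \(p=0\), but we have not settled \(0<p\le1\). We also do not know whether the factor \(\Theta\) in Theorem 4.4(b) can be removed.
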